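# Minimax Risk and Computational Limits for Multi-Source Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with many related datasets would like to combine them as accurately as any method could, given their designs, their noise levels and bounds on their model shifts. We study this problem for linear regression with $C$ clients. If the feature covariances commute, linear aggregation is minimax up to an absolute constant. For arbitrary covariances, the best known efficient guarantee loses a factor $\log C$. We show that this logarithm is essentially unavoidable, although the parameter set is convex and the noise is Gaussian. Unless NP has randomized quasi-polynomial algorithms, *(i)* no efficient estimator is minimax within a factor $(\log C)^{1-\epsilon}$, and *(ii)* no efficient algorithm predicts the minimax risk within a factor $c_0\log C$. The first bound has the optimal exponent, and the second is optimal up to the constant. The first bound also holds in the Gaussian sequence model over an explicitly given symmetric polytope. Its proof constructs a polytope with few facets that is thin in every direction but one, where the long direction encodes the unique solution of a Boolean formula.

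## 1 Introduction

How much accuracy must one give up to combine many datasets in reasonable time? Each source measures some directions of the parameter well and others poorly, and each is biased by its own model shift. A good estimator has to balance noise against bias in all directions at once, and it can use some sources to check the others.

The problem is well understood when it separates into one-dimensional pieces. Linear estimators are minimax up to a constant for commuting covariances (Lei et al., 2021), and a single source can be handled by simultaneous diagonalization (Zhang et al., 2022). Many sources with different covariances have no common eigenbasis. In that case, the general theory of Juditsky and Nemirovski (2018) gives a linear estimator, computed by semidefinite programming, that is minimax within a factor $O(\log C)$.

It is reasonable to hope for more. The parameter set is convex and explicitly described, and the likelihood is log-concave. On the simplest instances where linear estimators lose a logarithm, a linear program removes the loss. This leads to the following question:

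> *Can an efficient procedure combine arbitrary heterogeneous datasets with a risk that is minimax up to a factor independent of their number?*

We answer it in the negative under a worst-case complexity assumption, and we determine the best efficient factor to be $(\log C)^{1-o(1)}$. Our contributions are as follows.

- **Hardness of estimation.** No efficient estimator is minimax within a factor $(\log C)^{1-\epsilon}$. If SAT has no subexponential algorithms, the bound improves to $\log C/(\log\log C)^{30}$ (Theorem 1). The same holds for estimating a Gaussian mean in a symmetric polytope (Corollary 1).
- **Hardness of risk prediction.** The minimax risk depends only on summary statistics, and it can be computed within a factor $O(\log C)$. This order is optimal (Theorem 2).
- **The role of covariance shift.** Linear aggregation loses at most $5/4$ for any number of sources with commuting covariances. Without commutativity, its worst loss has order exactly $\log C$ (Proposition 1). These statements need no complexity assumption.

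## 2 Related work

**Minimax transfer learning.** Kalan et al. (2020) prove lower bounds for transfer from one source. Lei et al. (2021) study minimax linear estimators under distribution shift, and Zhang et al. (2022) give bounds that reflect the geometry of the source and target designs. Chakraborty and Maity (2026) find the minimax rate for a general vector of known bias bounds in a parametric multi-source model, and they study the cost of not knowing these bounds. We give the bounds to the learner and study the cost of computation.

**Estimation under convex constraints.** Linear rules are minimax within a factor $5/4$ for hyperrectangles and for linear functionals (Donoho et al., 1990; Donoho, 1994). Logarithmic guarantees are known for symmetric polytopes (Javanmard and Zhang, 2012) and for intersections of ellipsoids (Juditsky and Nemirovski, 2018). Neykov (2023) characterizes the minimax rate in the Gaussian sequence model over every convex set, using an estimator that is not efficient. Known computational gaps concern nonconvex structure such as sparsity (Berthet and Rigollet, 2013; Zhang et al., 2014). To our knowledge, no superconstant lower bound for efficient estimators was known for explicitly given symmetric polytopes.

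**Hardness of geometric optimization.** The squared radius of a symmetric polytope with $K$ constraints can be approximated within $O(\log K)$ (Nemirovski et al., 1999). Varadarajan et al. (2007) prove hardness within $(\log K)^{\delta}$ for some $\delta>0$. Our proof of Theorem 2 raises this to $\Omega(\log K)$. It follows Guruswami et al. (2016) and Briët et al. (2017) in combining a two-prover game with a norm that separates sparse vectors from spread ones.

Hardness of the radius does not imply hardness of estimation, since an estimator can be optimal without knowing its own risk. For Theorem 1 we must also control the set of long directions. To do so we adapt the algebraic proof systems of Raz and Safra (1997), Moshkovitz and Raz (2010) and Dinur and Harsha (2013). We make the proof unique using the linearization operators of Shen (1992).

## 3 Preliminaries

**Multi-source linear model.** Client $c\in\{1,\dots,C\}$ has a fixed design $X_c\in\mathbb R^{n_c\times d}$ and observes
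$$
y_c=X_c(\beta+\delta_c)+\sigma_c\varepsilon_c,\qquad \|\delta_c\|_2\le r_c,
$$
where $\sigma_c>0$ and the $\varepsilon_c$ are independent standard Gaussian vectors. Client 1 is the target, so $r_1=0$, and we allow $n_1=0$. The vector $\beta\in\mathbb R^d$ is unrestricted. We assume that the rows of all the designs together span $\mathbb R^d$.

**Minimax risk.** Given a test covariance $\Sigma\succ0$, write $\|u\|_\Sigma^2=u^\top\Sigma u$ and
$$
R(\hat\beta)=\sup_{\beta,\,\delta_1,\dots,\delta_C}\mathbb E\|\hat\beta-\beta\|_\Sigma^2,\qquad R^*=\inf_{\hat\beta}R(\hat\beta).
$$
An *instance* consists of $\Sigma$ and $(X_c,\sigma_c^2,r_c^2)_{c\le C}$. By sufficiency, $R^*$ depends on the designs only through the matrices $X_c^\top X_c$.

**Efficient procedures.** A procedure is a randomized algorithm that receives a rational instance and has access to the binary expansions of the labels. Its running time is measured in the bit length of the instance and of the integer parts of the labels. It has *ratio* $\alpha(C)$ if $R(\hat\beta)\le\alpha(C)R^*$ on every instance with sufficiently large $C$.

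**Assumptions.** We use two standard hypotheses, where $N$ is the input length.

- **(A1)** SAT has no randomized algorithm with running time $2^{(\log N)^{O(1)}}$.
- **(A2)** For some $\gamma>0$, SAT has no randomized algorithm with running time $2^{N^\gamma}$.

The randomized exponential time hypothesis implies (A2), which implies (A1).

**Linear aggregation.** We stack the shared signal and the shifts into one regression, as is done for joint ridge estimators (Evgeniou and Pontil, 2004; Kovačević et al., 2026). After dividing the data of client $c$ by $\sigma_c$, the model reads
$$
y=X\beta+H\delta+\varepsilon,
$$
where $X$ stacks the designs and $H$ is block diagonal with the designs as blocks. Define
$$
\mathcal R=\inf_{W,\lambda}\Big\{\operatorname{Tr}(W^\top\Sigma W)+\sum_c\lambda_cr_c^2\ :\ WX=I_d,\ \ H^\top W^\top\Sigma WH\preceq\operatorname{diag}(\lambda_1I_d,\dots,\lambda_CI_d)\Big\}. \tag{1}
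$$
Schur complements turn (1) into a semidefinite program. For a feasible pair $(W,\lambda)$, the first term is the variance of the estimator $Wy$, and the second bounds its squared bias.

## 4 Theoretical results

We first describe what linear aggregation achieves (Section 4.1). We then show that efficient nonlinear procedures cannot do substantially better in the worst case, either for estimation (Section 4.2) or for risk prediction (Section 4.3).

### 4.1 Linear aggregation

**Proposition 1 (Risk of linear aggregation).**

1. *Every instance satisfies $R^*\le\mathcal R\le192\log(34C)\,R^*$.*
2. *If $\Sigma$ and all the $X_c^\top X_c$ commute, the minimax risk among linear estimators is at most $\frac54R^*$.*
3. *For every $C\ge6$, there is an instance on which every affine estimator has risk at least $\frac1{32\pi}\lfloor\log_5(C-1)\rfloor R^*$.*

Part 1 is the theorem of Juditsky and Nemirovski (2018), adapted to an unrestricted $\beta$. It gives a polynomial-time procedure with ratio $O(\log C)$. Part 2 follows the argument of Donoho et al. (1990). Part 3 covers every weighted or joint ridge estimator whose tuning does not depend on the labels. The proofs are in Appendix B.4.

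### 4.2 Hardness of estimation

On the instance of Proposition 1(3), an $\ell_\infty$ regression is minimax up to a constant. Our main result shows that no efficient method achieves this on all instances.

**Theorem 1 (The logarithm is essentially optimal).**

1. *Under (A1), for every $\epsilon\in(0,1)$, no procedure with polynomial or quasi-polynomial running time has ratio $(\log C)^{1-\epsilon}$.*
2. *Under (A2), no polynomial-time procedure has ratio $\log C/(\log\log C)^{30}$.*

*Both statements hold for instances with $X_1=\Sigma=I_d$.*

The proof rests on the following construction. A *symmetric polytope with $K$ constraints* is a bounded set
$$
P=\{\mu\in\mathbb R^d:\ |\langle a_i,\mu\rangle|\le1,\ i=1,\dots,K\},\qquad a_i\ne0 .
$$

**Proposition 2 (A polytope with one hidden direction).** *There is an absolute constant $A$ with the following property. Given a 3-CNF formula on $N\ge2$ variables and an integer $T\ge2$, set*
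$$
C=2^{\lceil AT\log^{29}(NT)\rceil}. \tag{2}
$$
*In time polynomial in $C$, one can construct a positive integer $V\le C$ and a rational symmetric polytope $P$ with $C-1$ constraints such that:*

1. *if the formula is unsatisfiable, then $\|\mu\|_2^2\le144V/T$ for all $\mu\in P$;*
2. *if it has exactly one satisfying assignment, then some $v\in P$ has $\|v\|_2^2=V$, and $\operatorname{dist}(\mu,\mathbb Rv)^2\le144V/T$ for all $\mu\in P$.*

*Idea of the proof of Theorem 1.* Each constraint of $P$ becomes an auxiliary client. Together, these clients locate $\beta$ up to a constant multiple of $P$. An estimator that knows $v$ needs the target data in one direction only, so $R^*=O(V/T)$ when the target noise variance is $V/T$.

Now take $\beta=v$, with shifts that make all auxiliary labels pure noise. A procedure with ratio much smaller than $T$ must output a vector close to $v$. The likelihood ratio of these data against pure noise has second moment $e^T$. Hence about $e^T$ runs on simulated noise also produce a vector close to $v$, and this certifies that the formula is satisfiable. Details are in Appendices B.1 and B.2. $\square$

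**Remark 1.** The auxiliary clients in this construction have one sample each. Appendix B.2 shows that the theorem also holds when every design has full column rank.

The same polytope gives a lower bound for direct observations.

**Corollary 1 (Gaussian sequence model).** *Consider estimating $\mu\in P$ from $y\sim\mathcal N(\mu,\sigma^2I_d)$ under squared Euclidean loss, where $\sigma^2$ and a symmetric polytope $P$ with $K$ constraints are part of the input. Both conclusions of Theorem 1 hold with $K$ in place of $C$.*

### 4.3 Hardness of risk prediction

Before acquiring a collection of datasets, one may want to know the best accuracy it can guarantee. Program (1) determines this within a factor $O(\log C)$ without using any labels.

**Theorem 2 (Optimal hardness of risk prediction).** *There is an absolute constant $c_0>0$ such that, under (A1), no polynomial-time algorithm outputs a number in $[R^*,\,c_0\log(C)\,R^*]$ on every instance with sufficiently large $C$.*

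*Idea of the proof.* Without target data, $R^*$ is comparable to the squared radius of the polytope defined by the clients. We take its coordinates to be parities of variables from tuples of clauses. On each tuple, a satisfying assignment has a single nonzero Fourier coefficient. If the formula is far from satisfiable, parallel repetition forces the Fourier coefficients to be small. A family of $2^{O(J)}$ linear constraints then bounds the squared norm by $O(1/J)$. Details are in Appendix B.3. $\square$

## 5 Concluding remarks

With arbitrary feature covariances, efficient aggregation must lose a factor that grows with the number of sources. The obstruction is present even when all noise levels and shift radii are known. Linear aggregation through (1) has essentially the best worst-case ratio available to an efficient method.

For risk prediction, our bounds match up to a constant. For estimation, a factor $(\log C)^{o(1)}$ remains under (A1), and a factor $(\log\log C)^{O(1)}$ remains under (A2). We do not close this gap. The hard designs are also structured and ill-conditioned. It would be useful to know which conditions weaker than commutativity allow a constant ratio.

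## A Technical preliminaries

Throughout the appendices, a maximum over the empty set is zero.

### A.1 From polytopes to clients

Let $P$ be a symmetric polytope with constraints $a_1,\dots,a_K$. For each $i$, create an auxiliary client with the single design row $a_i^\top$, noise variance $1/K$ and radius $1/\|a_i\|_2$. We call these the *clients of $P$*. Their labels have the form
$$
z_i=\langle a_i,\beta\rangle+b_i+\xi_i/\sqrt K,
$$
where the $\xi_i$ are independent standard Gaussians and the biases $b_i$ range freely over $[-1,1]$.

**Lemma 1.**

1. *For every $\beta\in P$, there are allowed shifts under which all the $z_i$ have mean zero.*
2. *There is an estimator $\beta_0=\beta_0(z)$ such that, for all parameters, $\beta-\beta_0\in\zeta P$ for a random variable $\zeta$ with $\mathbb E\zeta^2\le16$.*

*Proof.* For part 1, use the shifts $-a_i\langle a_i,\beta\rangle/\|a_i\|_2^2$.

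For part 2, let $\beta_0$ be the least-norm minimizer of $u\mapsto\max_i|z_i-\langle a_i,u\rangle|$, and set $\zeta=2(1+\max_i|\xi_i|/\sqrt K)$. The objective is at most $\zeta/2$ at $\beta$, and hence also at $\beta_0$. Therefore $|\langle a_i,\beta-\beta_0\rangle|\le\zeta$ for all $i$. Since $\mathbb E\max_i\xi_i^2\le K$, we have $\mathbb E\zeta^2\le16$. $\square$

### A.2 Two small families of linear constraints

We use the standard construction of limited independence: the values of a random polynomial of degree less than $k$ over $\mathbb F_{2^j}$ are uniform and $k$-wise independent.

The first lemma replaces the symmetric convex hull of a finite set by a polytope with few constraints. Its proof is a version of Maurey's sampling argument (Pisier, 1981).

**Lemma 2.** *Let $n,T\ge1$ and $\ell\ge2$ be integers, and set $J=169\ell^3T$. There is a set $\mathcal G\subset\mathbb Z^n$ of size at most $(3n)^{(2\ell+1)J}$, constructible in time polynomial in this bound, with the following property. Let $E\subset\mathbb R^n$ consist of at most $2^\ell$ vectors of norm at most $\rho$, where $\rho\ge1$. If*
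$$
|\langle g,x\rangle|\le1+\max_{e\in E}|\langle g,e\rangle|\quad\text{for all }g\in\mathcal G,
$$
*then*
$$
\|x\|_2^2\le\max_{e\in E}|\langle x,e\rangle|+\rho\|x\|_2/\sqrt T .
$$

*Proof.* Let $\Xi\subset\{\pm1\}^n$ be a multiset of size at most $(2n)^{2\ell}$ whose uniform law has $2\ell$-wise independent uniform coordinates. Let $\mathcal G$ consist of all sums $\sum_{j\le J}s_j\xi_j$ with $\xi_j\in\Xi$ and integers $|s_j|\le n$.

Assume $x\ne0$ and put $u=x/\|x\|_2$. Draw $\xi$ uniformly from $\Xi$. Round $\langle\xi,u\rangle$ at random to an adjacent integer $s$, without bias. Then $|s|\le n$ and $\mathbb E[s\xi]=u$. The Cauchy–Schwarz and Khintchine inequalities give, for $e\in E$,
$$
\|s\langle\xi,e\rangle\|_{L^\ell}\le\|s\|_{L^{2\ell}}\|\langle\xi,e\rangle\|_{L^{2\ell}}\le(\sqrt{2\ell}+1)\sqrt{2\ell}\,\rho\le3\ell\rho .
$$
Let $g\in\mathcal G$ be the sum of $J$ independent copies of $s\xi$. Symmetrization and Khintchine's inequality give
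$$
\|\langle g-Ju,e\rangle\|_{L^\ell}\le2\sqrt{\ell J}\cdot3\ell\rho .
$$
Since $|E|^{1/\ell}\le2$, it follows that $\mathbb E\max_e|\langle g-Ju,e\rangle|\le12\ell^{3/2}\sqrt J\rho$. Taking expectations in the hypothesis yields
$$
J\|x\|_2=\mathbb E\langle g,x\rangle\le J\max_e|\langle u,e\rangle|+13\ell^{3/2}\sqrt J\rho .
$$
Multiplying by $\|x\|_2/J$ proves the claim. $\square$

For the standard basis, the factors of $\ell$ can be avoided. We use the hashing of Charikar et al. (2002) and the fourth moment method (Berger, 1997).

**Lemma 3.** *Let $J$ be a power of two. There is an explicit multiset $\mathcal H\subset\{\pm1\}^n$, of size between $2^J$ and $(4nJ)^42^J$, such that*
$$
\max_{h\in\mathcal H}|\langle h,x\rangle|\le1\quad\Longrightarrow\quad\|x\|_2^2\le\|x\|_\infty+3/J .
$$

*Proof.* Take a family of at most $(4nJ)^4$ maps $i\mapsto(j(i),\xi(i))\in\{1,\dots,J\}\times\{\pm1\}$ with uniform, 4-wise independent values. For each map and each $s\in\{\pm1\}^J$, include the vector with coordinates $h_i=\xi(i)s_{j(i)}$.

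Put $S_j=\sum_{i:j(i)=j}\xi(i)x_i$. The hypothesis says that $\sum_j|S_j|\le1$ for every map. Thus some $j$ satisfies $\mathbb E|S_j|\le1/J$ under a random map. Moreover,
$$
\mathbb ES_j^2=\frac{\|x\|_2^2}J,\qquad \mathbb ES_j^4\le\frac{\|x\|_\infty^2\|x\|_2^2}J+\frac{3\|x\|_2^4}{J^2}.
$$
Hölder's inequality $(\mathbb ES_j^2)^3\le(\mathbb E|S_j|)^2\,\mathbb ES_j^4$ now gives $\|x\|_2^2(\|x\|_2^2-3/J)\le\|x\|_\infty^2$, which implies the claim. $\square$

### A.3 Results from complexity theory

**(F1) Low-degree test** (Arora and Sudan, 2003). There is an absolute integer $A_0\ge2$ with the following property. Let $\eta\in(0,1)$, let $q\ge(A_0MD/\eta)^{A_0}$ be prime, and let $f:\mathbb F_q^M\to\mathbb F_q$. Suppose that
$$
\mathbb E_{u_0,u_1\in\mathbb F_q^M}\ \max_{\deg h\le D}\ \mathbb P_{s\in\mathbb F_q}\big[f(u_0+su_1)=h(s)\big]\ge\eta .
$$
Then a polynomial of total degree at most $D$ agrees with $f$ on at least a fraction $(\eta/A_0)^{A_0}$ of $\mathbb F_q^M$.

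**(F2) Isolation** (Valiant and Vazirani, 1986). There is a randomized polynomial-time map from formulas to 3-CNF formulas that preserves unsatisfiability. It sends a satisfiable formula to one with exactly one satisfying assignment with at least inverse polynomial probability.

**(F3) PCP theorem** (Arora et al., 1998). Consider formulas with three distinct variables per clause. For some $\epsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\epsilon_0$ of the clauses.

**(F4) Parallel repetition** (Raz, 1998). If a two-prover one-round game has value at most $1-\epsilon$, then its $k$-fold repetition has value at most $2^{-ck}$. The constant $c>0$ depends only on $\epsilon$ and the sizes of the answer sets.

## B Main theoretical results

### B.1 Proof of Proposition 2

The argument has five steps. We encode each satisfying assignment as one polynomial, and we define local views of such polynomials. We then show that no function agrees well with incorrect local views. Finally, we build the polytope and bound it in the directions orthogonal to the correct encoding.

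**Step 1: One polynomial per satisfying assignment.** Add variables forced to zero so that there are $2^m<2N$ variables, indexed by $\{0,1\}^m$. Set
$$
n=3m+3,\quad M=n+1,\quad D=4n,\quad k=5n,\quad \eta=\frac1{2T^2},\quad \theta=\frac12\Big(\frac\eta{A_0}\Big)^{A_0}.
$$
Let $q$ be the smallest prime with
$$
q\ge\max\Big\{\Big(\frac{A_0MD}\eta\Big)^{A_0},\ \frac{4D}{\theta^2},\ \frac{6kD}{\theta\eta}\Big\}. \tag{3}
$$
Then $T\le q\le(nT)^{O(1)}$. Write $\mathbb F=\mathbb F_q$ and $\Omega=\mathbb F^M$.

Represent the clause "$z_{i_1}=b_1$ or $z_{i_2}=b_2$ or $z_{i_3}=b_3$" by the point $(i_1,i_2,i_3,b_1,b_2,b_3)\in\{0,1\}^n$. Add the tautology $(i,i,i,0,1,1)$ for every $i$. The solutions over $\mathbb F$ of the equations $\prod_{l\le3}(z_{i_l}-b_l)=0$, one for each clause, are then exactly the satisfying Boolean assignments. Let $\chi$ be the multilinear extension of the indicator of the set of clauses.

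Write points of $\Omega$ as $\omega=(y,x)$, where $y\in\mathbb F$ and $x=(x^1,x^2,x^3,b_1,b_2,b_3)$ with $x^l\in\mathbb F^m$. For $G:\Omega\to\mathbb F$, put $G_j=G(j,\cdot)$ and $Z=G_{n+1}$. Let $\lambda_0,\dots,\lambda_{n+1}$ be the Lagrange basis for the nodes $0,\dots,n+1$, and define
$$
(L_jh)(x)=(1-x_j)\,h(x|_{x_j=0})+x_j\,h(x|_{x_j=1}).
$$
Call $G$ a *solution* if the following identities hold at every $\omega$:
$$
\begin{aligned}
&Z(x)=Z(x^1,0),\qquad Z(x)=(L_jZ)(x)\quad(1\le j\le m),\\
&G_0(x)=\chi(x)\prod_{l\le3}\big(Z(x^l,0)-b_l\big),\\
&G_j(x)=(L_jG_{j-1})(x)\quad(1\le j\le n),\qquad G_n(x)=0,\\
&G(y,x)=\sum_{j=0}^{n+1}\lambda_j(y)G_j(x).
\end{aligned}\tag{4}
$$

The first line says that $Z$ is the multilinear extension, in $x^1$, of some $z\in\mathbb F^{2^m}$. The other lines then determine $G$ from $z$. The function $L_n\cdots L_1G_0$ is the multilinear extension of the restriction of $G_0$ to $\{0,1\}^n$. It vanishes exactly when $z$ is a satisfying assignment. Thus solutions correspond bijectively to satisfying assignments.

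Every solution is a polynomial of degree at most $D$. Indeed, $\deg G_0\le2n$, the operators $L_j$ do not increase degree, and $\deg\lambda_j=n+1$.

At a point $\omega$, the identities read $G$ at no more than $3n+2m+6\le k$ points. Each of these is an affine function of $\omega$. Denote them by $\phi_1(\omega),\dots,\phi_k(\omega)$, with repetitions if necessary. Each identity has degree at most $n+3\le k$ in $\omega$ and the values read. By the Schwartz–Zippel lemma,
$$
\deg G\le D,\quad G\text{ not a solution}\quad\Longrightarrow\quad\mathbb P_\omega[G\text{ satisfies (4) at }\omega]\le kD/q. \tag{5}
$$

**Step 2: Local views.** A *block* is a triple $B=(\omega,u_0,u_1)\in\Omega^3$. Let $\gamma_\omega:\mathbb F\to\Omega$ be the curve of degree less than $k$ with $\gamma_\omega(i)=\phi_i(\omega)$ for $1\le i\le k$. Define
$$
\Gamma_B(t,s_0,s_1)=\gamma_\omega(t)+s_0u_0+s_1u_1,\qquad \mathcal T=\{(t,s_0,s_1)\in\mathbb F^3:s_0\ne0\}.
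$$
Fix $t$ and $s_0\neq0$, and draw $B$ uniformly. Then $s_1\mapsto\Gamma_B(t,s_0,s_1)$ is a line with independent uniform base point and direction. In particular, its points are uniform and pairwise independent.

Let $\mathcal P_B$ be the set of polynomials $p(t,s_0,s_1)$ such that:

- $p$ has total degree at most $kD$, and degree at most $D$ in $s_1$;
- the values $p(i,0,0)$, used in place of $G(\phi_i(\omega))$, satisfy (4) at $\omega$.

If $\deg G\le D$, then $G\circ\Gamma_B\in\mathcal P_B$ exactly when $G$ satisfies (4) at $\omega$.

If there is a unique solution $G^*$, put $\mathcal P'_B=\mathcal P_B\setminus\{G^*\circ\Gamma_B\}$. If there is no solution, put $\mathcal P'_B=\mathcal P_B$.

**Step 3: Incorrect views have small agreement.** In either case, we claim that every $f:\Omega\to\mathbb F$ satisfies
$$
\mathbb E_B\max_{p\in\mathcal P'_B}\ \mathbb P_{\tau\in\mathcal T}\big[p(\tau)=f(\Gamma_B(\tau))\big]\le T^{-2}. \tag{6}
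$$

Let $\mathcal L$ be the set of polynomials of degree at most $D$ that agree with $f$ on at least a fraction $\theta$ of $\Omega$. Two distinct members agree with each other on at most a fraction $D/q\le\theta^2/4$. If $\mathcal L$ had $L=\lfloor2/\theta\rfloor+1$ distinct members, inclusion–exclusion would give
$$
1\ge L\theta-\binom L2\frac{\theta^2}4\ge\frac34L\theta>1 .
$$
Hence $|\mathcal L|\le2/\theta$. Let $U\subset\Omega$ be the set where $f$ agrees with some member of $\mathcal L$. We bound the agreement outside and inside $U$ separately.

Define $f'=f$ outside $U$, and $f'(y,x)=y^{D+1}$ on $U$. Let $G$ have degree at most $D$. The points of $U$ where $G=f'$ form at most a fraction $(D+1)/q\le\theta$ of $\Omega$. Outside $U$, there are no such points if $G\in\mathcal L$, and they form a fraction less than $\theta$ otherwise. So $G$ agrees with $f'$ on a fraction less than $2\theta$.

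By (F1), the best degree-$D$ approximation to $f'$ on a random line has expected agreement less than $\eta$. Each $p\in\mathcal P_B$ has degree at most $D$ on each line of Step 2. Averaging over $(t,s_0)$ therefore gives
$$
\mathbb E_B\max_{p\in\mathcal P_B}\mathbb P_\tau\big[\Gamma_B(\tau)\notin U,\ p(\tau)=f(\Gamma_B(\tau))\big]\le\eta .
$$

Next, by (5), with probability at least $1-|\mathcal L|kD/q$ over $B$, no non-solution in $\mathcal L$ satisfies (4) at $\omega$. On this event, every $p\in\mathcal P'_B$ differs from $G\circ\Gamma_B$ for every $G\in\mathcal L$. Distinct polynomials of degree at most $kD$ agree on at most a fraction $2kD/q$ of $\mathcal T$. The agreement inside $U$ is then at most $2|\mathcal L|kD/q$.

Altogether, the left side of (6) is at most $\eta+6kD/(\theta q)$. By (3), this is at most $2\eta=T^{-2}$.

**Step 4: The polytope.** We work in $\mathbb R^{\Omega\times\mathbb F}$ and set $V=|\Omega|$. For a vector $\mu$, a block $B$ and a polynomial $p$, define vectors in $\mathbb R^{\mathcal T\times\mathbb F}$ by
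$$
\mu_B(\tau,a)=\mu(\Gamma_B(\tau),a),\qquad e_p(\tau,a)=\mathbf 1\{p(\tau)=a\}.
$$
Put $\ell=\lceil(kD+1)^3\log_2q\rceil$, so that $|\mathcal P_B|\le2^\ell$. Take $\mathcal G$ from Lemma 2 in dimension $|\mathcal T|q\le q^4$, and let
$$
P=\Big\{\mu:\ |\langle g,\mu_B\rangle|\le1+\max_{p\in\mathcal P_B}|\langle g,e_p\rangle|\ \text{ for all blocks }B\text{ and all }g\in\mathcal G\Big\}.
$$
The logarithm of the number of constraints is at most
$$
3M\log q+O(T\ell^4\log q)=O(Tn^{24}\log^5q)=O(T\log^{29}(NT)).
$$
Divide each constraint by its right side, remove zero rows, and repeat rows until there are $C-1$. This is possible when $A$ in (2) is large enough. All blocks, views and constraints can be enumerated in time polynomial in $C$.

We use the normalized norms $\|\mu\|^2=\|\mu\|_2^2/|\Omega|$ and $\|\mu_B\|^2=\|\mu_B\|_2^2/|\mathcal T|$. Since each $\Gamma_B(\tau)$ is uniform, $\mathbb E_B\|\mu_B\|^2=\|\mu\|^2$. Lemma 2 with $\rho=\sqrt{|\mathcal T|}$ shows that, for $\mu\in P$,
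$$
\|\mu_B\|^2\le\max_{p\in\mathcal P_B}\big|\mathbb E_\tau\,\mu(\Gamma_B(\tau),p(\tau))\big|+\|\mu_B\|/\sqrt T. \tag{7}
$$
The maximum is at most $\|\mu_B\|$ by Cauchy–Schwarz. Thus $\|\mu_B\|\le2$ for every $B$, and $\|\mu\|\le2$. In particular, $P$ is bounded for every formula.

If there is a unique solution, put $v(\omega,a)=\mathbf 1\{G^*(\omega)=a\}$. Then $v_B=e_{G^*\circ\Gamma_B}$, so $v\in P$, and $\|v\|_2^2=V$. If there is no solution, put $v=0$.

**Step 5: The polytope is thin orthogonally to $v$.** Let $\nu\in P$ be orthogonal to $v$. For each $\omega$, let $f_1(\omega),\dots,f_T(\omega)$ index the $T$ entries of $\nu(\omega,\cdot)$ that are largest in absolute value. Every other entry has absolute value at most $\|\nu(\omega,\cdot)\|_2/\sqrt T$. By Cauchy–Schwarz,
$$
\big|\mathbb E_\tau\,\nu(\Gamma_B(\tau),p(\tau))\big|\le\|\nu_B\|\Big(\frac1{\sqrt T}+\Big[\sum_{j\le T}\mathbb P_\tau\big[p(\tau)=f_j(\Gamma_B(\tau))\big]\Big]^{1/2}\Big).
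$$
Maximize over $p\in\mathcal P'_B$ and average over $B$. A second use of Cauchy–Schwarz, together with (6) for each $f_j$, gives
$$
\mathbb E_B\max_{p\in\mathcal P'_B}\big|\mathbb E_\tau\,\nu(\Gamma_B(\tau),p(\tau))\big|\le2\|\nu\|/\sqrt T. \tag{8}
$$

It remains to treat the correct view, when there is one. The function $\psi(\omega)=\nu(\omega,G^*(\omega))$ has mean zero because $\nu\perp v$, and $\mathbb E\psi^2\le\|\nu\|^2$. By pairwise independence, its average over a random line has second moment at most $\|\nu\|^2/q$. Hence
$$
\mathbb E_B\big|\mathbb E_\tau\,\psi(\Gamma_B(\tau))\big|\le\|\nu\|/\sqrt q\le\|\nu\|/\sqrt T. \tag{9}
$$
Averaging (7) over $B$ and using (8) and (9), we obtain $\|\nu\|\le4/\sqrt T$.

If there is no solution, this applies to every $\nu\in P$ and proves part 1. Otherwise, write $\mu\in P$ as $\mu=sv+\mu'$ with $\mu'\perp v$. Then $|s|\le\|\mu\|\le2$, so $\mu'/3\in P$ by convexity and symmetry. Therefore $\|\mu'\|\le12/\sqrt T$, which proves part 2. $\square$

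### B.2 Proofs of Theorem 1 and Corollary 1

Suppose that a procedure has ratio $\alpha$. Given a 3-CNF formula, apply Proposition 2 with an integer $T>576$ such that
$$
\alpha(C)\le10^{-5}T. \tag{10}
$$
We choose $T$ in Step 3. Form the instance whose auxiliary clients are the clients of $P$, with $X_1=\Sigma=I_d$ and $\sigma_1^2=V/T$.

**Step 1: The minimax risk is small.** Suppose that the formula has exactly one satisfying assignment. Let $\Pi$ be the orthogonal projection onto $\mathbb Rv$, and take $\beta_0$ from Lemma 1. The estimator $\tilde\beta=\beta_0+\Pi(y_1-\beta_0)$ satisfies
$$
\tilde\beta-\beta=-(I-\Pi)(\beta-\beta_0)+\sigma_1\Pi\varepsilon_1 .
$$
The two terms are orthogonal. Lemma 1 and Proposition 2 give
$$
R^*\le16\cdot144V/T+V/T=2305V/T .
$$
By (10), the procedure has risk at most $V/32$.

**Step 2: The procedure can be run on noise.** Let $\mathbb P_0$ be the law of the data and the internal randomness when $\beta$ and all shifts are zero. Let $\mathbb P_1$ be the law when $\beta=v$ and the shifts are those of Lemma 1(1). Only the mean of $y_1$ differs, so
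$$
\mathbb E_0\big[(d\mathbb P_1/d\mathbb P_0)^2\big]=\exp(\|v\|_2^2/\sigma_1^2)=e^T. \tag{11}
$$
Let $\mathcal E=\{\|\hat\beta-v\|_2^2\le V/4\}$. Markov's inequality gives $\mathbb P_1(\mathcal E)\ge7/8$. By Cauchy–Schwarz and (11),
$$
\mathbb P_0(\mathcal E)\ge(7/8)^2e^{-T}\ge\tfrac34e^{-T}.
$$

Consider the following test. Run the procedure on data from $\mathbb P_0$, and accept if
$$
\hat\beta\ne0\qquad\text{and}\qquad\max_{\mu\in P}\langle\hat\beta,\mu\rangle\ge\tfrac12\sqrt V\,\|\hat\beta\|_2 .
$$
This condition can be checked by linear programming, without knowing $v$.

On $\mathcal E$, the angle between $\hat\beta$ and $v$ is at most $\pi/6$, so the test accepts. If the formula is unsatisfiable, every $\mu\in P$ has norm at most $12\sqrt{V/T}<\sqrt V/2$, so the test never accepts.

The digits of the Gaussian labels that the procedure reads can be sampled within total variation distance $e^{-T}/4$, with overhead polynomial in $T$ and the running time. One trial therefore accepts a uniquely satisfiable formula with probability at least $e^{-T}/2$. Repeating the test $O(e^T)$ times and using (F2) gives a randomized algorithm for SAT.

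**Step 3: Choice of $T$.** For part 1, take $T=\lceil(\log N)^{30/\epsilon}\rceil$. By (2),
$$
(\log C)^{1-\epsilon}=O(T^{1-\epsilon}\log^{29}N)=O(T/\log N).
$$
Thus (10) holds for large $N$. Both $C$ and $e^T$ are quasi-polynomial in $N$, which contradicts (A1).

For part 2, take $T=\lceil N^{\gamma'}\rceil$ for a fixed $\gamma'>0$. Then $\log C=O(T\log^{29}N)$ and $\log\log C=\Theta(\log N)$. Again $\alpha(C)=O(T/\log N)$, so (10) holds for large $N$. The total running time is $2^{O(N^{\gamma'}\log^{29}N)}$. Here $N$ is polynomial in the length of the original formula, so a small enough $\gamma'$ contradicts (A2). This proves Theorem 1. $\square$

**Full-rank designs.** Append the rows $\kappa I_d$ to every auxiliary design, where $\kappa=1/(KV)$ and $K=C-1$. This cannot increase $R^*$. Under $\mathbb P_1$, each $v+\delta_c$ is an orthogonal projection of $v$. The new rows therefore multiply (11) by at most $\exp(K^2\kappa^2V)\le e$. The rest of the proof changes only by this constant, which justifies Remark 1.

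**Proof of Corollary 1.** Use the same $P$, with $\sigma^2=V/T$. In the uniquely satisfiable case, the estimator $\Pi y$ has risk at most $145V/T$ over $P$. Steps 2 and 3 then apply to the means $0$ and $v$. $\square$

### B.3 Proof of Theorem 2

**Step 1: The polytope.** Take a formula as in (F3) with $N$ clauses, and write truth values as signs. Let $J$ be a power of two in $[\log^2N,2\log^2N)$. Put $k=\lceil A_1\log J\rceil$ for a large absolute constant $A_1$.

Draw a tuple $B=(c_1,\dots,c_k)$ of independent uniform clauses. Given $B$, draw $I=(I_1,\dots,I_k)$, where the $I_j$ are independent and $I_j$ is a uniform subset of the three variables of $c_j$. We work with real functions $\mu$ on the support of $I$. Let $\Sigma$ be the diagonal matrix with $\|\mu\|_\Sigma^2=\mathbb E\mu(I)^2$.

A *label* of $B$ is a tuple $p=(p_1,\dots,p_k)$, where $p_j$ assigns signs to the variables of $c_j$. It is *valid* if each $p_j$ satisfies $c_j$. Define
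$$
\chi_I(p)=\prod_j\prod_{x\in I_j}p_j(x),\qquad \hat\mu_B(p)=\mathbb E[\mu(I)\chi_I(p)\mid B].
$$
Parseval's identity gives $\mathbb E_B\|\hat\mu_B\|_2^2=\|\mu\|_\Sigma^2$. Take $\mathcal H$ from Lemma 3 in dimension $8^k$. Define $P$ by requiring, for every $B$,
$$
|\langle h,\hat\mu_B\rangle|\le1\quad(h\in\mathcal H),\qquad |\hat\mu_B(p)|\le1/J\quad(p\text{ not valid}).
$$
Lemma 3 shows that $P$ is bounded. Counting repetitions, the number of constraints is at least $2^J$ and at most
$$
N^k\big(8^k+(4\cdot8^kJ)^42^J\big)=2^{O(J)} .
$$
Our instance consists of the clients of $P$ and a target without data. It is constructed in quasi-polynomial time, and $\log C=\Theta(J)$.

**Step 2: Satisfiable formulas.** Let $z$ be a satisfying assignment, and put $v(I)=\prod_j\prod_{x\in I_j}z(x)$. Each $\hat v_B$ is the indicator of one valid label. Hence $v\in P$ and $\|v\|_\Sigma=1$. By Lemma 1(1), the parameters $v$ and $-v$ can generate the same law of the data. Therefore $R^*\ge1$.

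**Step 3: Formulas that are far from satisfiable.** We generate $I$ through an intermediate variable $Y=(Y_1,\dots,Y_k)$, independently across coordinates.

- With probability $1/4$, $Y_j$ is a uniform variable $x$ of $c_j$. Then $I_j$ is uniform on $\{\emptyset,\{x\}\}$.
- With probability $3/4$, $Y_j=c_j$. Then $I_j$ equals each singleton with probability $1/9$, and each of the four larger subsets with probability $1/6$.

Every subset has total probability $1/8$, as required. Moreover, $B\to Y\to I$ is a Markov chain.

Consider the game in which one prover receives $c_1$ and returns an assignment satisfying it, while the other receives $Y_1$ and returns a sign. They lose if $Y_1$ is a variable on which their answers differ. The answers of the second prover define an assignment, which violates at least a fraction $\epsilon_0$ of the clauses. The value of the game is thus at most $1-\epsilon_0/12$. By (F4), its $k$-fold repetition has value at most $1/J$ when $A_1$ is large enough.

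Fix $\mu\in P$. Let $p_B$ maximize $|\hat\mu_B(p)|$ over valid labels, and let $s_B$ be the sign of $\hat\mu_B(p_B)$. Let $B'$ have the same conditional law as $B$ given $Y$, with $B$, $B'$ and $I$ conditionally independent. Conditioning on $(Y,I)$ and applying Cauchy–Schwarz gives
$$
\mathbb E|\hat\mu_B(p_B)|=\mathbb E[\mu(I)s_B\chi_I(p_B)]\le\|\mu\|_\Sigma\,\big(\mathbb E[s_Bs_{B'}\chi_I(p_B)\chi_I(p_{B'})]\big)^{1/2}.
$$
Given $(Y,B,B')$, the average over $I$ in the last expectation vanishes unless $p_B$ and $p_{B'}$ agree at every $Y_j$ that is a variable. The probability of this agreement is the success probability of a strategy for the repeated game: the first prover answers $p_B$, and the second samples $B'$ given $Y$ and answers according to $p_{B'}$. Hence
$$
\mathbb E|\hat\mu_B(p_B)|\le\|\mu\|_\Sigma/\sqrt J .
$$
Using Lemma 3 and the constraints on invalid labels, we obtain
$$
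\|\mu\|_\Sigma^2\le\mathbb E_B\|\hat\mu_B\|_\infty+3/J\le\|\mu\|_\Sigma/\sqrt J+4/J .
$$
Thus $\|\mu\|_\Sigma^2\le7/J$ on $P$, and Lemma 1(2) gives $R^*\le112/J$.

Since $\log C=O(J)$, we can choose $c_0$ so that $112\,c_0\log(C)/J<1$. An output in $[R^*,c_0\log(C)R^*]$ then distinguishes the two cases of (F3), which contradicts (A1). $\square$

### B.4 Proof of Proposition 1

**Part 1.** The inequality $R^*\le\mathcal R$ follows from the bias and variance bounds after (1). For the other direction, apply semidefinite duality in $\lambda$, then the minimax theorem, then the Gauss–Markov theorem. This gives
$$
\mathcal R=\max_{\Gamma\succeq0,\ \operatorname{Tr}\Gamma_{cc}\le r_c^2}\Psi(\Gamma),\qquad \Psi(\Gamma)=\operatorname{Tr}\Big[\Sigma\big(X^\top(I+H\Gamma H^\top)^{-1}X\big)^{-1}\Big].
$$
Let $\Gamma$ be a maximizer and put $L=4\log(34C)$. Draw $\delta\sim\mathcal N(0,\Gamma/L)$ and, independently, $\beta\sim\mathcal N(0,tI_d)$. The posterior of $\beta$ is Gaussian with a fixed covariance $Q_t$. As $t\to\infty$,
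$$
\psi_t:=\operatorname{Tr}(\Sigma Q_t)\longrightarrow\Psi(\Gamma/L)\ge\mathcal R/L .
$$
A centered Gaussian vector $g$ satisfies $\mathbb E\|g\|_\Sigma^4\le3(\mathbb E\|g\|_\Sigma^2)^2$. By Anderson's inequality and the Paley–Zygmund inequality, every estimator has loss at least $\psi_t/2$ with probability at least $1/12$.

If $\mathbb E\|g\|_2^2\le s$, then $\mathbb E\exp(\|g\|_2^2/4s)\le\sqrt2$. Hence some shift exceeds its radius with probability at most $\sqrt2\,Ce^{-L/4}\le1/24$. It follows that $R^*\ge\psi_t/48$. Letting $t\to\infty$ proves the claim.

**Part 2.** A rotation and sufficiency reduce the model to a diagonal $\Sigma$ and independent observations $y_{cj}=x_{cj}(\beta_j+\delta_{cj})+\varepsilon_{cj}$, with $x_{cj}\ge0$. Consider the rules $\hat\beta_j=\sum_cw_{cj}y_{cj}$ with $\sum_cw_{cj}x_{cj}=1$. Their maximal risk over the box $\{\delta_{cj}^2\le h_{cj}\}$ is
$$
F(w,h)=\sum_j\Sigma_{jj}\Big[\sum_cw_{cj}^2+\Big(\sum_c|w_{cj}|\,x_{cj}\sqrt{h_{cj}}\Big)^2\Big].
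$$
The set of allowed shifts is the union of the boxes with $\sum_jh_{cj}\le r_c^2$. The function $F$ is convex in $w$ and concave in $h$, so $\inf_w\max_hF=\max_h\inf_wF$.

For fixed $h$, the problem is a product of $d$ independent problems, whose minimax risks add. Each of them asks for a linear functional over a symmetric convex set in Gaussian noise. For such a problem, the minimax linear risk is at most $5/4$ times the minimax risk (Donoho, 1994). Therefore $\inf_wF(w,h)\le\frac54R^*$ for every allowed $h$.

**Part 3.** Let $d=\lfloor\log_5(C-1)\rfloor$. Take a $1/2$-net $a_1,\dots,a_{C-1}$ of the unit sphere, allowing repetitions. Use the clients of the resulting polytope $P$, no target data, and $\Sigma=I_d$. Every point of $P$ has norm at most 2, so Lemma 1 gives $R^*\le64$.

An affine estimator $w_0+\sum_iw_iz_i$ has finite risk only if $\sum_iw_ia_i^\top=I_d$. Taking traces gives $\sum_i\|w_i\|_2\ge d$. For $u$ uniform on the unit sphere, the largest bias of the estimator is at least
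$$
\max_{b\in\{\pm1\}^{C-1}}\Big\|\sum_ib_iw_i\Big\|_2\ge\mathbb E\sum_i|\langle w_i,u\rangle|\ge\sqrt{\frac2{\pi d}}\sum_i\|w_i\|_2\ge\sqrt{\frac{2d}\pi}.
$$
Its risk is therefore at least $2d/\pi\ge dR^*/(32\pi)$. $\square$
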